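# A class-free generalization bound for stacking based graph convolutional networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Xiong and Lv bounded the generalization gap of a two-layer graph convolutional network with stacked features and softmax output. Their bound is linear in the number $K$ of classes. Known multi-class techniques reduce such dependence to $\sqrt K$ or to logarithmic factors. We remove it entirely. For $m$ labelled nodes, weight norms $B_1,B_2$ and feature norm $R$, the expected gap is $O(B_1B_2R\rho/\sqrt m)$, where $\rho$ is the largest row sum of the squared normalized adjacency matrix. A lower bound matches this rate up to an absolute constant whenever $B_1B_2R\rho\ge3\log K$. The main tool is a contraction inequality for the softmax map that holds for any bounded set of logits and has no logarithmic factor.

**Keywords:** Graph convolutional network; stacking; softmax; Rademacher complexity.

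**Mathematics Subject Classification:** 68T05, 68Q32, 60G15.

## 1. Introduction

Graph convolutional networks (GCNs) [11] are a standard method for classifying the nodes of a graph from a few labels. The SStaGCN model of Cai, Xiong and Lv [3] combines them with stacking [23]: the outputs of several base classifiers are aggregated and passed to a two-layer GCN. Theorem 1 of [3] bounds its generalization gap by a confidence term plus

$$
\frac{2\alpha_L\sqrt{2q}\,K B_1B_2R\sum_{s=1}^qM_s}{\sqrt m}. \tag{1}
$$

Here $\alpha_L$ is the Lipschitz constant of the loss as a function of the softmax output, $q$ is the maximum degree, and $M_s$ is the largest normalized weight joining a node to its $s$-th neighbour.

This raises a question. Once the weight norms are fixed, does the number of classes cost anything? The usual answers use only the Lipschitz continuity of the loss in the logits. Euclidean continuity leads to a factor $\sqrt K$, and continuity in the maximum norm leads to logarithms. An example in Section 4.2 shows that every argument of this kind must lose at least $\sqrt{\log K}$.

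We use an additional property of the softmax: its output is a probability distribution, and samples from that distribution carry information about the logits. Our contributions are the following.

- We prove a softmax contraction inequality with an absolute constant (Theorem 1).
- We replace the factor $K\sqrt q\sum_sM_s$ in (1), up to an absolute constant, by a graph factor that does not involve $K$ (Theorem 2). This factor is at most $\sqrt q$, equals $1$ on regular graphs, and is at most $1+\frac12\sqrt{\log q}$ when nodes are sampled uniformly.
- We give a matching lower bound on disjoint copies of any prescribed graph (Theorem 3).

Section 2 discusses earlier work. Section 3 describes the model and states the results. Section 4 gives examples and Section 5 concludes. The proofs of the theorems are in the Appendix.

## 2. Related Work

**Generalization of graph convolutional networks**

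Lv [17] obtained the factor $\sqrt q\sum_sM_s$ for two-layer GCNs with scalar output, and [3] extended the argument to $K$ outputs. Esser et al. [5] gave transductive bounds in terms of row sums of the graph filter. For graph-level prediction, Garg et al. [7] and Liao et al. [16] proved degree-dependent bounds. Ju et al. [10] replaced the degree by a spectral norm, for smooth activations and with a dependence on the width.

**Dependence on the number of classes**

Maurer's vector contraction inequality [18] leads to a factor $\sqrt K$ for shallow networks under Frobenius constraints, as in the recent work of Lei and Xie [15]. Closest to our approach are Lei et al. [14]. They control multi-class linear predictors by the worst-case complexity of a scalar class defined on pairs of an example and a class, and they pay logarithmic factors. We use a Gaussian version of their complexity. Logarithmic factors also occur in the $\ell_\infty$ contraction inequality of Foster and Rakhlin [6] and in the network bounds of Ledent et al. [12]. Those results cover more losses than ours. For losses that are Lipschitz in the softmax output, we know of no earlier network bound that is linear in $B_1B_2R$ and free of both $K$ and logarithms.

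**Methods**

Approximating a probability vector by its samples is Maurey's empirical method [20]. Relating packing numbers to mutual information through Fano's inequality is classical [24], and Zadik [25] recently used Bayesian estimation to prove the majorizing measure theorem. Our second sampling stage gains from a small variance, as in localization [1]. It is measured in the hockey-stick, or $E_\gamma$, divergence [21]. The reduction to one hidden unit by homogeneity follows [8, 17].

## 3. The proposed analysis

Throughout, $C$ denotes an absolute constant that may change from line to line. The letters $\sigma$ and $g$, with indices, denote independent Rademacher and standard Gaussian variables. Square roots, logarithms and positive parts of vectors are taken entrywise.

### 3.1. Graph convolutional networks

Let $A$ be the adjacency matrix of an undirected graph on $[N]$. Let $\tilde D$ be the degree matrix of $A+I$, let $q=\max_i\tilde D_{ii}$, and put $\hat A=\tilde D^{-1/2}(A+I)\tilde D^{-1/2}$. Given features $\tilde X\in\mathbb R^{N\times d}$, the network computes

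$$
Z=\hat A\,\mathrm{ReLU}(\hat A\tilde XW^{(0)})W^{(1)},\qquad f(i)=\mathrm{softmax}(Z_i), \tag{2}
$$

where $W^{(0)}\in\mathbb R^{d\times H}$, $W^{(1)}\in\mathbb R^{H\times K}$, and $Z_i$ is the $i$-th row of $Z$. The graph enters our bounds through

$$
\rho_i=(\hat A^2\mathbf 1)_i,\qquad \rho_{\max}=\max_i\rho_i .
$$

### 3.2. Stacking

The base classifiers provide matrices $X'_1,\dots,X'_J\in\mathbb R^{N\times d}$ whose rows have Euclidean norm at most $R$. Let $\mathcal F$ be the set of predictors (2) with

$$
\|W^{(0)}\|_F\le B_1,\qquad \|W^{(1)}\|_F\le B_2,\qquad \tilde X\in\mathrm{conv}\{X'_1,\dots,X'_J\}.
$$

The case $J=1$ is the setting of (1). It covers any fixed aggregation rule, such as the mean or voting. Larger $J$ allows attention weights to be learned from the training labels.

As in the proof in [3], the graph and the feature matrices are fixed before the sample is drawn. This is the case, for instance, when the base classifiers are fitted on separate data. Some such condition is needed, since a base classifier could otherwise copy the training labels into the features.

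### 3.3. A contraction inequality for the softmax

Call a function $\ell$ on the probability simplex *$\alpha$-Hellinger-Lipschitz* if

$$
|\ell(p)-\ell(p')|\le\alpha\|\sqrt p-\sqrt{p'}\|_2 .
$$

Since $\|p-p'\|_2\le\|p-p'\|_1\le2\|\sqrt p-\sqrt{p'}\|_2$, every loss admitted in (1) has this property with $\alpha=2\alpha_L$. For a nonempty bounded set $\mathcal Z\subset\mathbb R^{m\times K}$, define

$$
\mathfrak G(\mathcal Z)=\sup_{c\ge0,\ \sum_{j,k}c_{jk}\le1}\ \mathbb E\sup_{Z\in\mathcal Z}\sum_{j,k}g_{jk}\sqrt{c_{jk}}\,Z_{jk}.
$$

This is the worst-case Gaussian width of the logits, viewed as scalar functions of the pair $(j,k)$.

**Theorem 1.** *For all $m,K$, every nonempty bounded $\mathcal Z\subset\mathbb R^{m\times K}$ and all $\alpha$-Hellinger-Lipschitz functions $\ell_1,\dots,\ell_m$,*

$$
\mathbb E\sup_{Z\in\mathcal Z}\sum_{j=1}^m\sigma_j\,\ell_j(\mathrm{softmax}(Z_j))\le C\alpha\,\mathfrak G(\mathcal Z)\sqrt m .
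$$

If all the softmax outputs were dominated by one envelope of bounded average mass, Theorem 1 would follow from a single Gaussian comparison. We construct a family of approximate envelopes. One round of sampling leaves an uncovered mass $\eta$ at an entropy cost of order $\eta^{-1}$, which would still give a logarithm. A second round, directed at the uncovered part, lowers the cost to $\eta^{-3/4}$. The contributions of all scales are then summable.

### 3.4. Generalization bound

Let $(i_1,y_1),\dots,(i_m,y_m)$ be independent draws from a distribution $\mathbb P$ on node–label pairs. For a loss $L$ with values in $[0,1]$, put

$$
\mathcal E(f)=\mathbb E\,L(y,f(i)),\qquad \mathcal E_m(f)=\frac1m\sum_{j=1}^mL(y_j,f(i_j)),
$$

and define the graph factor

$$
\rho(\mathbb P)=\int_0^\infty\sqrt{\mathbb P(\rho_i>t)}\,dt .
$$

**Theorem 2.** *Suppose that each $L(y,\cdot)$ is $\alpha$-Hellinger-Lipschitz. Then*

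$$
\mathbb E\sup_{f\in\mathcal F}\big(\mathcal E(f)-\mathcal E_m(f)\big)\le C\alpha B_1B_2R\,\rho(\mathbb P)\sqrt{\frac{\log(eJ)}m}.
$$

*For any $\delta\in(0,1)$, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$
\mathcal E(f)\le\mathcal E_m(f)+C\alpha B_1B_2R\,\rho(\mathbb P)\sqrt{\frac{\log(eJ)}m}+\sqrt{\frac{\log(1/\delta)}{2m}} .
$$

*Moreover, $\rho(\mathbb P)\le\rho_{\max}\le\sqrt q$. If the node marginal of $\mathbb P$ is uniform, then $\rho(\mathbb P)\le1+\frac12\sqrt{\log q}$.*

**Remark 1.** For $J=1$ the complexity term has no dependence on $K$, $d$, $H$ or $N$ beyond the graph factor, and it has no factor $\log m$. The sum $\sum_sM_s$ is at least the largest row sum of $\hat A$, which is at least its spectral radius $1$. So Theorem 2 improves the order of (1) by a factor of at least $K$ on every graph.

In this comparison we read the sample size in [3], written there as both $N$ and $m$, as $m$. The proof in [3] also needs a bounded loss and uses the degree bound at unlabelled nodes.

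**Theorem 3.** *Fix any graph $\mathcal G_0$, integers $K\ge2$ and $m\ge1$, and $B_1,B_2,R>0$ such that*

$$
\beta:=B_1B_2R\,\rho_{\max}(\mathcal G_0)\ge3\log K .
$$

*Let $L(y,p)=1-p_y$ and $J=H=1$. On the disjoint union of $m$ copies of $\mathcal G_0$, there are features in $\mathbb R^{m+1}$ of norm $R$ and a distribution $\mathbb P$ with*

$$
\mathbb E\sup_{f\in\mathcal F}\big(\mathcal E(f)-\mathcal E_m(f)\big)\ge\frac1{250}\min\Big\{1,\frac\beta{\sqrt m}\Big\}.
$$

**Remark 2.** For $\beta\ge3\log K$, the worst-case expected gap therefore has exact order $\min\{1,\beta/\sqrt m\}$. Up to the constant $3$, this is the range in which confident predictions are possible. Indeed, all logits lie in $[-\beta,\beta]$, so every predicted probability is at most $e^{2\beta}/K$.

## 4. Examples

### 4.1. Graphs

The table compares the multipliers of $\alpha_LB_1B_2R/\sqrt m$ for $J=1$, up to absolute constants.

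| Graph and node distribution | Bound (1) is at least | Theorem 2 gives |
|---|---|---|
| Regular graph, any distribution | $K\sqrt q$ | $1$ |
| Any graph, uniform distribution | $K\sqrt q$ | $\sqrt{\log(eq)}$ |
| Star, any distribution | $Kq$ | $\sqrt q$ |

For a star with $q\ge2$ nodes, the centre has row sum at least $(q-1)/\sqrt{2q}$, and its value of $\rho_i$ is at least $(q-1)/(2\sqrt{2q})\ge\sqrt q/6$. By Theorem 3, the factor $\sqrt q$ cannot be improved for general node distributions.

### 4.2. Lipschitz continuity in the logits is not enough

Let $K=2^m$ and index the classes by the subsets $S\subset[m]$. Let $Z^S$ be the matrix whose rows all equal the unit vector $e_S$. These are logits of (2) on an edgeless graph with a constant feature and $B_1=B_2=R=1$. Bounding a maximum by a Euclidean norm gives $\mathfrak G(\{Z^S\}_S)\le1$.

The functions $\phi_j(z)=\max_{S\ni j}z_S$ are $1$-Lipschitz in the maximum norm, and yet

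$$
\mathbb E\max_S\sum_j\sigma_j\phi_j(Z^S_j)=\mathbb E\max_S\sum_{j\in S}\sigma_j=\frac m2=\frac12\sqrt{m\log_2K}.
$$

Thus no contraction inequality for general $\ell_\infty$-Lipschitz losses can yield Theorem 1 or Theorem 2.

### 4.3. Truncated cross-entropy

Let $L(y,p)=M^{-1}\min\{M,-\log p_y\}$ for an integer $M\ge1$. Theorem 2 holds for this loss with $\alpha$ replaced by an absolute constant.

To see this, write $p=\mathrm{softmax}(z)$, $\mu=\log((1-p_y)/p_y)$ and $\chi(\mu)=\min\{M,\log(1+e^\mu)\}$. Then

$$
M\,L(y,p)=\chi(\mu\wedge0)+\sum_{r=0}^{M-1}\big[\chi((\mu\vee r)\wedge(r+1))-\chi(r)\big].
$$

The first term is a $2$-Lipschitz function of $p_y$. The $r$-th bracket is a $6$-Lipschitz function of $(1+e^{\mu-r})^{-1}=\mathrm{softmax}(z+re_y)_y$. Translating $\mathcal Z$ by a fixed matrix does not change $\mathfrak G(\mathcal Z)$. In the proof of Theorem 2 we may therefore apply Theorem 1 to each of these $M+1$ terms and divide by $M$.

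## 5. Conclusion

At fixed weight norms, a larger number of classes does not increase the order of the worst-case generalization gap of a softmax GCN. The rate is $B_1B_2R\rho_{\max}/\sqrt m$, and it is attained in the range of Theorem 3. Theorem 1 does not refer to graphs, so it applies to any architecture whose logits have bounded width $\mathfrak G$.

We have not optimized the absolute constant, which is large. The untruncated cross-entropy is not Lipschitz on the simplex and is not treated. We also leave open whether the factor $\sqrt{\log q}$ is needed under uniform sampling.

## Appendix

We first recall some standard results. We then prove four lemmas leading to Theorem 1, and finally turn to GCNs.

**Lemma 1** ([2, 13, 22]).

(a) *(Sudakov–Fernique.) If centred separable Gaussian processes satisfy $\mathbb E(V_s-V_t)^2\le\mathbb E(Y_s-Y_t)^2$ for all $s,t$, then $\mathbb E\sup_t V_t\le\mathbb E\sup_t Y_t$.*

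(b) *If $F_1,\dots,F_n$ are $s$-Lipschitz functions of a standard Gaussian vector, then $\mathrm{Var}\,F_t\le s^2$ and $\mathbb E\max_tF_t\le\max_t\mathbb EF_t+s\sqrt{2\log n}$.*

(c) *For bounded $T\subset\mathbb R^n$, $\mathbb E\sup_{t\in T}\langle\sigma,t\rangle\le\sqrt{\pi/2}\;\mathbb E\sup_{t\in T}\langle g,t\rangle$.*

**Lemma 2** ([4, 19]).

(a) *Let $\xi_1,\dots,\xi_n$ be i.i.d., and let $\Phi=\sup_h(\mathbb Eh(\xi_1)-\frac1n\sum_jh(\xi_j))$, where $h$ ranges over a uniformly bounded class. Then $\mathbb E\Phi\le\frac2n\mathbb E\sup_h\sum_j\sigma_jh(\xi_j)$. If the class is $[0,1]$-valued, then $\Phi\le\mathbb E\Phi+\sqrt{\log(1/\delta)/(2n)}$ with probability at least $1-\delta$.*

(b) *(Fano.) Let $Z$ be uniform on a finite set $T$, and let $Z\to O\to Z'$ be a Markov chain with $\Pr(Z'\ne Z)\le1/2$. Then $\log|T|\le2I(Z;O)+2\log2$, where $I$ is mutual information.*

**Lemma 3.** *If $p=\mathrm{softmax}(z)$ and $p'=\mathrm{softmax}(z')$, then*

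$$
\|\sqrt p-\sqrt{p'}\|_2^2\le2\sum_k(p_k+p'_k)\min\{1,(z_k-z'_k)^2\}.
$$

*Proof.* We have $p_k=p'_ke^{z_k-z'_k-\lambda}$ for some $\lambda$, and by symmetry we may assume $\lambda\ge0$. Put $x=\sqrt p$, $x'=\sqrt{p'}$ and $v=e^{-\lambda/2}x'\le x'$. Then $x_k=v_ke^{(z_k-z'_k)/2}$, so

$$
|x_k-v_k|\le\max\{x_k,x'_k\}\min\{1,|z_k-z'_k|\}.
$$

The unit vectors $x,x'$ have inner product in $[0,1]$, and $v$ is a multiple of $x'$. Hence

$$
\|x-v\|_2^2\ge1-\langle x,x'\rangle^2\ge1-\langle x,x'\rangle=\tfrac12\|x-x'\|_2^2 .
$$

The two displays give the claim. ∎

**Notation.** Until the end of the proof of Theorem 1, $\mathcal Z$ is finite, $B=\mathfrak G(\mathcal Z)$ and $\mathcal I=[m]\times[K]$. We regard matrices as vectors in $\mathbb R^{\mathcal I}$, with standard basis $(e_\omega)$. Each $Z$ defines a strictly positive probability vector on $\mathcal I$,

$$
P_Z(j,k)=\tfrac1m\,\mathrm{softmax}(Z_j)_k .
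$$

Define the seminorm $\|\xi\|_*=\max_{Z,Z'\in\mathcal Z}\langle\xi,Z-Z'\rangle$ and the symmetric divergences

$$
\begin{aligned}
D(Z,Z')&=\mathrm{KL}(P_Z\|P_{Z'})+\mathrm{KL}(P_{Z'}\|P_Z),\\
\Delta_\gamma(Z,Z')&=\|(P_Z-e^\gamma P_{Z'})_+\|_1+\|(P_{Z'}-e^\gamma P_Z)_+\|_1 .
\end{aligned}
$$

Each row of $P_Z-P_{Z'}$ sums to zero, and $\log P_Z-Z$ is constant on each row. Therefore

$$
D(Z,Z')=\langle P_Z-P_{Z'},Z-Z'\rangle\le\|P_Z-P_{Z'}\|_* . \tag{3}
$$

If $a>e^\gamma b>0$, then $a-e^\gamma b\le(a-b)\log(a/b)/\gamma$. Summing over coordinates gives

$$
\Delta_\gamma\le D/\gamma . \tag{4}
$$

Finally, taking $c=e_\omega$ in the definition of $\mathfrak G$ gives

$$
\|Z-Z'\|_\infty\le\sqrt{2\pi}\,B\le3B\qquad(Z,Z'\in\mathcal Z). \tag{5}
$$

A *replica* of a random $Z$ given an observation $O$ is a conditionally independent draw $Z'$ from the law of $Z$ given $O$. The triples $(Z,Z',O)$ and $(Z',Z,O)$ then have the same law.

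**Lemma 4.** (a) *If $(\omega_t,\theta_t)_{t\le n}$ are i.i.d. in $\mathcal I\times\{-1,0,1\}$, then*

$$
\mathbb E\Big\|\frac1n\sum_t\theta_te_{\omega_t}-\mathbb E\,\theta_1e_{\omega_1}\Big\|_*\le6B\sqrt{\frac{\mathbb E\theta_1^2}n}.
$$

(b) *Let $Z$ have any law on $\mathcal Z$. Given $Z$, let $S$ consist of $n\ge1$ independent draws from $P_Z$. If $Z'$ is a replica given $S$, then*

$$
\mathbb ED(Z,Z')\le12B/\sqrt n,\qquad I(Z;S)\le15B\sqrt n .
$$

*Proof.* (a) By Lemmas 2(a) and 1(c), the left side is at most $\frac2n\sqrt{\pi/2}\;\mathbb E\|\sum_tg_t\theta_te_{\omega_t}\|_*$. Given the sample, the vector inside has independent Gaussian coordinates whose variances sum to $\sum_t\theta_t^2$. Its expected seminorm is thus at most $2B(\sum_t\theta_t^2)^{1/2}$. Apply Jensen's inequality and $4\sqrt{\pi/2}<6$.

(b) Let $\hat P$ be the empirical distribution of $S$. By (3), the replica symmetry and (a),

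$$
\mathbb ED(Z,Z')\le\mathbb E\|P_Z-\hat P\|_*+\mathbb E\|P_{Z'}-\hat P\|_*\le12B/\sqrt n .
$$

Write $S=(\omega_1,\dots,\omega_n)$, and let $Z^{(t)}$ be a replica given the first $t$ draws. Convexity of KL in its second argument gives

$$
I(Z;\omega_{t+1}\mid\omega_1,\dots,\omega_t)\le\mathbb E\,\mathrm{KL}(P_Z\|P_{Z^{(t)}})=\tfrac12\mathbb ED(Z,Z^{(t)}).
$$

This is at most $6B/\sqrt t$ for $t\ge1$. For $t=0$ it is at most $3B$, by (3) and (5). The chain rule yields $I(Z;S)\le3B+12B\sqrt{n-1}\le15B\sqrt n$. ∎

The next lemma isolates the part of $P_Z$ that is far from a reference $P_{Z^0}$. The residual is constructed with zero row sums, so that the softmax normalizers cancel as they do in (3).

**Lemma 5.** *Fix $Z^0\in\mathcal Z$ and $\gamma\in(0,1]$. There is a map $Z\mapsto Q_Z\in\mathbb R^{\mathcal I}$ such that, for all $Z,Z'\in\mathcal Z$:*

(i) $|Q_Z|\le2(P_Z+P_{Z^0})$ *entrywise;*

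(ii) $\|Q_Z\|_1\le8D(Z,Z^0)/\gamma$;

(iii) $\Delta_\gamma(Z,Z')\le(5/\gamma)\langle Q_Z-Q_{Z'},Z-Z'\rangle$.

*Proof.* Put $s=\gamma/4$ and

$$
\psi(t)=(t-e^s)_+-(e^{-s}-t)_+ .
$$

This function is continuous and nondecreasing, and $t-\psi(t)\in[e^{-s},e^s]$.

Fix a row $j$, and let $p,p^0$ be the softmax vectors of $Z_j,Z^0_j$. For $\tau>0$, the sum $\sum_kp^0_k\psi(\tau p_k/p^0_k)$ lies in $[\tau-e^s,\tau-e^{-s}]$. It therefore vanishes for some $\tau\in[e^{-s},e^s]$. Choose one such $\tau$ for each $Z$ and $j$, and set

$$
t_k=\tau p_k/p_k^0,\qquad Q_Z(j,k)=\tfrac1m\,p^0_k\psi(t_k).
$$

Since $-p_k^0\le p^0_k\psi(t_k)\le\tau p_k\le2p_k$, property (i) holds.

The positive and negative parts of $(p^0_k\psi(t_k))_k$ have equal mass. If $\tau\le1$, the positive part has mass at most $\sum_k(p_k-e^sp^0_k)_+$. If $\tau\ge1$, the negative part has mass at most $\sum_k(p^0_k-e^sp_k)_+$. Hence $\|Q_Z\|_1\le2\Delta_s(Z,Z^0)$, and (ii) follows from (4).

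For (iii), first note that

$$
\psi(t)-\psi(t')\ge e^{-2s}t-t'\qquad(t\ge t'>0). \tag{6}
$$

Indeed, the left side equals $t-t'$ minus the length of $[t',t]\cap[e^{-s},e^s]$. If this intersection is nonempty, its right endpoint is at most $t$ and the ratio of its endpoints is at most $e^{2s}$. So its length is at most $(1-e^{-2s})t$.

Use primes for the quantities belonging to $Z'$. The difference between $\log(t_k/t'_k)$ and $Z_{jk}-Z'_{jk}$ does not depend on $k$. As the rows of $Q_Z$ and $Q_{Z'}$ sum to zero, row $j$ contributes to $m\langle Q_Z-Q_{Z'},Z-Z'\rangle$ the amount

$$
\sum_kp^0_k\big(\psi(t_k)-\psi(t'_k)\big)\log(t_k/t'_k).
$$

All terms are nonnegative. If $p_k>e^{4s}p'_k$, then $\log(t_k/t'_k)\ge2s$, and by (6) the $k$-th term is at least

$$
2s\,(e^{-3s}p_k-e^sp'_k)=2se^{-3s}(p_k-e^\gamma p'_k)\ge\tfrac\gamma5(p_k-e^\gamma p'_k).
$$

The case $p'_k>e^{4s}p_k$ is symmetric. Summing over $k$ and $j$ proves (iii). ∎

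The following covering estimate is the central step. What matters is that the exponent $3/4$ is less than $1$.

**Lemma 6.** *For $\gamma,\eta\in(0,1]$ there is a set $T\subset\mathcal Z$ with*

$$
\log|T|\le CB^2\gamma^{-2}\eta^{-3/4}
$$

*such that every $Z\in\mathcal Z$ satisfies $\Delta_\gamma(Z,Z')\le\eta$ for some $Z'\in T$.*

*Proof.* Let $T$ be a maximal subset whose distinct elements have $\Delta_\gamma>\eta$. Maximality gives the covering property. By (5), $\|\log P_Z-\log P_{Z'}\|_\infty\le6B$. So if $B\le\gamma/6$, then $\Delta_\gamma$ vanishes and $|T|=1$.

Assume now that $B>\gamma/6$, and set

$$
n=\big\lceil(B/\gamma)^2(2400/\eta)^{4/3}\big\rceil,\qquad x=\frac B{\gamma\sqrt n}\le(\eta/2400)^{2/3}.
$$

Then $n\le C(B/\gamma)^2\eta^{-4/3}$. Draw $Z$ uniformly from $T$ and perform the following experiment.

1. Draw two independent samples $S_1,S_2$ of size $n$ from $P_Z$. Let $Z^0$ be a replica given $S_1$, generated from $S_1$ alone. Let $Q$ be the map of Lemma 5 for this $Z^0$.
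2. Independently with probability $1/2$, replace each point of $S_2$ by a fresh draw from $P_{Z^0}$. Call the resulting points $\omega_1,\dots,\omega_n$.
3. Independently for each $t$, let $\theta_t=\mathrm{sign}\,Q_Z(\omega_t)$ with probability
$$
\frac{|Q_Z(\omega_t)|}{2(P_Z+P_{Z^0})(\omega_t)},
$$
and let $\theta_t=0$ otherwise. This is possible by Lemma 5(i).

Put $O=(Z^0,(\omega_t,\theta_t)_{t\le n})$, and let $Z'$ be a replica given $O$.

*The observation identifies $Z$.* Given $(Z,Z^0)$, the pairs $(\omega_t,\theta_t)$ are i.i.d., and $\omega_t$ has law $(P_Z+P_{Z^0})/2$. The conditional means of $\theta_te_{\omega_t}$ and $\theta_t^2$ are therefore $Q_Z/4$ and $\|Q_Z\|_1/4$. By Lemmas 5(ii) and 4(b),

$$
u:=\Pr(\theta_1\ne0)\le\frac2\gamma\,\mathbb ED(Z,Z^0)\le24x .
$$

Let $\hat Q=\frac4n\sum_t\theta_te_{\omega_t}$. Applying Lemma 4(a) conditionally, and then Jensen's inequality, gives

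$$
\mathbb E\|\hat Q-Q_Z\|_*\le24B\sqrt{u/n}.
$$

Both $\hat Q$ and $Z^0$ are functions of $O$, so the same bound holds with $Z'$ in place of $Z$. By Lemma 5(iii),

$$
\mathbb E\Delta_\gamma(Z,Z')\le\frac5\gamma\,\mathbb E\|Q_Z-Q_{Z'}\|_*\le240\,x\sqrt u\le1200\,x^{3/2}\le\frac\eta2 .
$$

The separation of $T$ now implies $\Pr(Z'\ne Z)\le1/2$.

*The observation carries little information.* The variables $Z^0,\omega_1,\dots,\omega_n$ are generated from $(S_1,S_2)$ without access to $Z$. By data processing and Lemma 4(b), their mutual information with $Z$ is at most $15B\sqrt{2n}$. Each $\theta_t$ has entropy at most $u\log(2e/u)\le Cu^{7/8}$. Thus

$$
\begin{aligned}
I(Z;O)&\le15B\sqrt{2n}+Cnu^{7/8}\\
&\le CB^2\gamma^{-1}\eta^{-2/3}+CB^2\gamma^{-2}\eta^{-4/3+7/12}\\
&\le CB^2\gamma^{-2}\eta^{-3/4}.
\end{aligned}
$$

Apply Lemma 2(b). Its additive constant is absorbed because $B/\gamma>1/6$. ∎

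**Proof of Theorem 1.** There are finitely many sign vectors, and $\mathfrak G$ is monotone under inclusion. So it suffices to treat finite $\mathcal Z$. By scaling, take $\alpha=1$.

*Step 1: envelopes.* For $l\ge0$ put $\gamma_l=(l+1)^{-2}$ and $\eta_l=2^{-l}$. Let $T_l$ be the corresponding set from Lemma 6. For each $Z$ choose $\pi_l(Z)\in T_l$ with $\Delta_{\gamma_l}(Z,\pi_l(Z))\le\eta_l$. Call $h_l(Z)=(\pi_0(Z),\dots,\pi_l(Z))$ the *history* of $Z$ at level $l$. The number $n_l$ of such histories satisfies

$$
\log n_l\le\sum_{r\le l}\log|T_r|\le CB^2(l+1)^42^{3l/4}. \tag{7}
$$

Let $\Gamma_l=\exp(\gamma_l+2\sum_{r>l}\gamma_r)$. Then $e^{\gamma_l}\le\Gamma_l\le C$ and $\Gamma_{l-1}=e^{\gamma_{l-1}+\gamma_l}\Gamma_l$. Writing $P_l=P_{\pi_l(Z)}$, define

$$
c_0^Z=\Gamma_0P_0,\qquad c_l^Z=(\Gamma_lP_l-\Gamma_{l-1}P_{l-1})_+\quad(l\ge1).
$$

The vector $c_l^Z$ depends only on $h_l(Z)$. For $l\ge1$,

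$$
c_l^Z\le\Gamma_l\big[(P_l-e^{\gamma_l}P_Z)_++e^{\gamma_l}(P_Z-e^{\gamma_{l-1}}P_{l-1})_+\big].
$$

Telescoping also gives $\sum_{r\le l}c_r^Z\ge\Gamma_lP_l\ge e^{\gamma_l}P_l$. Consequently, for all $l\ge0$,

$$
\|c_l^Z\|_1\le C\eta_l,\qquad \Big\|\Big(P_Z-\sum_{r\le l}c_r^Z\Big)_+\Big\|_1\le\eta_l . \tag{8}
$$

*Step 2: a comparison process.* Let $\xi_{l,\omega}$, for $l\ge0$ and $\omega\in\mathcal I$, be independent centred Gaussian processes on $\mathbb R$ with covariance $e^{-(a-b)^2/2}$. They have unit variance and satisfy

$$
\tfrac34\min\{1,(a-b)^2\}\le\mathbb E\big(\xi_{l,\omega}(a)-\xi_{l,\omega}(b)\big)^2\le(a-b)^2 . \tag{9}
$$

Take a further independent standard Gaussian $g_{l,h}$ for each level $l$ and history $h$. Define

$$
Y_Z^{(l)}=\sum_{\omega\in\mathcal I}\sqrt{c_l^Z(\omega)}\,\xi_{l,\omega}(Z_\omega)+\sqrt{\eta_l}\,g_{l,h_l(Z)},\qquad Y_Z=\sum_{l\ge0}Y_Z^{(l)} .
$$

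The levels are independent, and the series converges in $L^2$ by (8). We claim that

$$
\|\sqrt{P_Z}-\sqrt{P_{Z'}}\|_2^2\le6\,\mathbb E(Y_Z-Y_{Z'})^2 . \tag{10}
$$

If $h_0(Z)\ne h_0(Z')$, the variance on the right is at least $2$, while the left side is at most $2$.

Otherwise, suppose the histories agree through level $l-1$, where $l\ge1$. Then $c_r^Z=c_r^{Z'}$ for $r<l$. Put

$$
U_l=\sum_{r<l}\sum_\omega c_r^Z(\omega)\min\{1,(Z_\omega-Z'_\omega)^2\}.
$$

Lemma 3, averaged over the rows, and (8) give

$$
\|\sqrt{P_Z}-\sqrt{P_{Z'}}\|_2^2\le4U_l+4\eta_{l-1}=4U_l+8\eta_l .
$$

By (9), the levels below $l$ contribute at least $\frac34U_l$ to $\mathbb E(Y_Z-Y_{Z'})^2$. If the histories first differ at level $l$, that level contributes at least $2\eta_l$, and (10) follows. If they never differ, let $l\to\infty$.

*Step 3: summing the levels.* For a history $h$ at level $l$, let

$$
F_h=\max_{Z:\,h_l(Z)=h}\sum_\omega\sqrt{c_l^Z(\omega)}\,\xi_{l,\omega}(Z_\omega).
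$$

The weights $c_l^Z$ are the same for all $Z$ in this maximum. Lemma 1(a), the upper bound in (9), the definition of $B$ and (8) therefore give $\mathbb EF_h\le CB\sqrt{\eta_l}$.

Each variable in the maximum has variance at most $C\eta_l$, so $F_h$ is a $C\sqrt{\eta_l}$-Lipschitz function of a standard Gaussian vector. By Lemma 1(b) and (7),

$$
\mathbb E\max_ZY_Z^{(l)}\le C\sqrt{\eta_l}\,\big(B+\sqrt{\log n_l}\big)\le CB(l+1)^22^{-l/8}.
$$

Summing over $l$ gives $\mathbb E\max_ZY_Z\le CB$.

Finally, let $V_Z=m^{-1/2}\sum_jg_j\ell_j(\mathrm{softmax}(Z_j))$. The Hellinger-Lipschitz condition gives

$$
\mathbb E(V_Z-V_{Z'})^2\le\|\sqrt{P_Z}-\sqrt{P_{Z'}}\|_2^2 .
$$

By (10) and Lemma 1(a), $\mathbb E\max_ZV_Z\le CB$. Lemma 1(c) completes the proof. ∎

It remains to bound the width of the GCN logits.

**Lemma 7.** *Let $i_1,\dots,i_n$ be nodes, not necessarily distinct, with $\rho_{i_j}\le\bar\rho$. Let $\mathcal Z\subset\mathbb R^{n\times K}$ be the set of logits of $\mathcal F$ at these nodes. Then*

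$$
\mathfrak G(\mathcal Z)\le CB_1B_2R\,\bar\rho\sqrt{\log(eJ)} .
$$

*Proof.* Let $\mathbf u_v^b$ be row $v$ of $\hat AX'_b$, and put $\mathbf u_v=(\mathbf u_v^1,\dots,\mathbf u_v^J)$. With $r_v=R(\hat A\mathbf 1)_v$, we have $\|\mathbf u_v^b\|_2\le r_v$ and $\sum_v\hat A_{iv}r_v=R\rho_i$. Define

$$
\mathcal W=\Big\{(\mathbf w^1,\dots,\mathbf w^J):\sum_b\|\mathbf w^b\|_2\le1\Big\},\qquad
\varphi_{\mathbf w}(i)=\sum_v\hat A_{iv}\,\mathrm{ReLU}(\langle\mathbf u_v,\mathbf w\rangle).
$$

Fix weights $c\ge0$ of total mass at most $1$, and put

$$
\zeta_k=\sup_{\mathbf w\in\mathcal W}\Big|\sum_jg_{jk}\sqrt{c_{jk}}\,\varphi_{\mathbf w}(i_j)\Big|,\qquad s_k^2=R^2\bar\rho^2\sum_jc_{jk}.
$$

By the Cauchy–Schwarz inequality,

$$
\big(\varphi_{\mathbf w}(i)-\varphi_{\mathbf w'}(i)\big)^2\le R\rho_i\sum_v\frac{\hat A_{iv}}{r_v}\langle\mathbf u_v,\mathbf w-\mathbf w'\rangle^2 .
$$

The increments of the process inside $\zeta_k$ are thus dominated by those of $\langle G,\mathbf w\rangle$, where

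$$
G=\sum_{j,v}g'_{jv}\big(c_{jk}R\rho_{i_j}\hat A_{i_jv}/r_v\big)^{1/2}\mathbf u_v
$$

and the $g'_{jv}$ are independent standard Gaussians. Each block of $G$ satisfies $\mathbb E\|G^b\|_2^2\le s_k^2$. Lemma 1(b) gives

$$
\mathbb E\sup_{\mathbf w\in\mathcal W}\langle G,\mathbf w\rangle=\mathbb E\max_b\|G^b\|_2\le s_k\big(1+\sqrt{2\log J}\big).
$$

The process inside $\zeta_k$ is symmetric and vanishes at $\mathbf w=0$. So Lemma 1(a) yields $\mathbb E\zeta_k\le2s_k(1+\sqrt{2\log J})$. Since $|\varphi_{\mathbf w}(i)|\le R\rho_i$, Lemma 1(b) also gives $\mathrm{Var}\,\zeta_k\le s_k^2$. Hence $\mathbb E\zeta_k^2\le Cs_k^2\log(eJ)$.

Let $w_t$ be column $t$ of $W^{(0)}$. By the homogeneity of ReLU, there are $\mathbf w_t\in\mathcal W$ with $Z_{ik}=\sum_t\|w_t\|_2W^{(1)}_{tk}\varphi_{\mathbf w_t}(i)$. Therefore

$$
\sum_{j,k}g_{jk}\sqrt{c_{jk}}\,Z_{i_jk}\le\sum_{t,k}\|w_t\|_2\,|W^{(1)}_{tk}|\,\zeta_k\le B_1B_2\Big(\sum_k\zeta_k^2\Big)^{1/2}.
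$$

Take the supremum and the expectation, and use $\sum_ks_k^2\le R^2\bar\rho^2$. ∎

**Proof of Theorem 2.** Split the sample into the groups $I_s=\{j:2^s<\rho_{i_j}\le2^{s+1}\}$, $s\in\mathbb Z$. Applying Theorem 1 and Lemma 7 to each nonempty group gives

$$
\mathbb E_\sigma\sup_{f\in\mathcal F}\sum_j\sigma_jL(y_j,f(i_j))\le C\alpha B_1B_2R\sqrt{\log(eJ)}\,\sum_s2^{s+1}\sqrt{|I_s|}.
$$

By Jensen's inequality,

$$
2^{s+1}\,\mathbb E\sqrt{|I_s|}\le2^{s+1}\sqrt{m\,\mathbb P(\rho_i>2^s)}\le4\sqrt m\int_{2^{s-1}}^{2^s}\sqrt{\mathbb P(\rho_i>t)}\,dt .
$$

Summing over $s$ and applying Lemma 2(a) proves both generalization bounds.

Clearly $\rho(\mathbb P)\le\rho_{\max}$. The vector $\mathbf v=\tilde D^{1/2}\mathbf 1$ satisfies $\hat A\mathbf v=\mathbf v$ and $\mathbf 1\le\mathbf v\le\sqrt q\,\mathbf 1$. Since $\hat A$ has nonnegative entries, $\hat A^2\mathbf 1\le\mathbf v$, and so $\rho_{\max}\le\sqrt q$.

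For a uniform node, the spectral norm bound $\|\hat A\|_2\le1$ gives $\mathbb E\rho_i^2\le1$. The Cauchy–Schwarz inequality then yields

$$
\rho(\mathbb P)\le1+\Big(\int_0^\infty t\,\mathbb P(\rho_i>t)\,dt\Big)^{1/2}\Big(\int_1^{\sqrt q}\frac{dt}t\Big)^{1/2}\le1+\tfrac12\sqrt{\log q}.\qquad∎
$$

**Proof of Theorem 3.** We use a standard hypercube construction with orthogonal features, together with the fourth-moment form of the Khintchine argument (cf. [9]). Since $\beta>2$, the integer $n=\min\{m,\lfloor\beta^2/4\rfloor\}$ is positive and at least $\min\{m,\beta^2/8\}$.

Let $e_0,\dots,e_m$ be the standard basis of $\mathbb R^{m+1}$. Give every node of copy $t$ the feature $R(e_0+e_t)/\sqrt2$. Let $v_t$ be a node of that copy with $\rho_{v_t}=\rho_{\max}$, and let $\mathbb P$ be uniform on $\{v_1,\dots,v_n\}\times\{1,2\}$.

For $s\in\{0,1\}^n$, let $f_s$ have the weights

$$
W^{(0)}=\frac{\sqrt2B_1}\beta\Big(\log(K-1)\,e_0+\sum_{t\le n}s_te_t\Big),\qquad W^{(1)}=(B_2,0,\dots,0).
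$$

Then $\|W^{(0)}\|_F^2\le(2/9+1/2)B_1^2$, so $f_s\in\mathcal F$. At $v_t$, the first logit is $\log(K-1)+s_t$ and the other logits are zero. The first class therefore has probability $e^{s_t}/(1+e^{s_t})$.

Put $\kappa=e/(1+e)-1/2>0.23$. Changing $s_t$ from $0$ to $1$ adds to the loss a function $\phi_t$. It equals $-\kappa$ at $(v_t,1)$, equals $\kappa/(K-1)$ at $(v_t,2)$, and vanishes elsewhere on the support of $\mathbb P$. Let $S_t=\sum_{j\le m}(\mathbb E\phi_t-\phi_t(i_j,y_j))$. The gap of $f_0$ and each $S_t$ have mean zero, so

$$
\mathbb E\max_s\big(\mathcal E(f_s)-\mathcal E_m(f_s)\big)=\frac1m\sum_{t\le n}\mathbb E(S_t)_+=\frac n{2m}\,\mathbb E|S_1| .
$$

Conditioning on the node shows that $\mathrm{Var}\,\phi_1\ge\kappa^2/(4n)$. Thus $V:=\mathbb ES_1^2\ge m\kappa^2/(4n)\ge\kappa^2/4$. The summands of $S_1$ are bounded by $2\kappa$, whence

$$
\mathbb ES_1^4\le3V^2+4\kappa^2V\le19V^2 .
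$$

Hölder's inequality gives $\mathbb E|S_1|\ge V^{3/2}/(\mathbb ES_1^4)^{1/2}\ge\sqrt{V/19}$. The expected maximal gap is therefore at least

$$
\frac\kappa{4\sqrt{19}}\sqrt{\frac nm}\ \ge\ \frac1{250}\min\Big\{1,\frac\beta{\sqrt m}\Big\}.\qquad∎
$$
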